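# The Exact Limit of Consistency in Federated Learning under Stage-wise Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) averages models that clients train separately. *FedInit* (Sun, Shen and Tao, 2023) tries to make these models agree by changing only where local training starts. We determine how far this idea can go for smooth convex clients that share a minimizer within distance $R$ of the start. In the worst case over losses and local intervals $K$, the divergence term of *FedInit* after $T$ rounds is $\Theta(R^2\log^2T/T)$ for every relaxation coefficient in $[0,1)$. Over all initialization rules, including personalized, adaptive and randomized ones, the minimax divergence is exactly $R^2/T$. For each $\alpha>0$, polynomially many local steps already force divergence $\Omega(R^2/T^{1+\alpha})$, and a corresponding optimization error for any output. Proximal local steps, in contrast, allow $O(R^2/T^2)$. The lower bounds come from convex losses on which gradient descent performs reflections.

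## 1 Introduction

In *FedAvg* [1], clients take several gradient steps on their own losses and a server averages the results. Heterogeneous losses pull the local models apart. Sun, Shen and Tao [2] measure this by the divergence term $\Delta^t$, the variance of the local models before averaging, and make it the central quantity of their excess risk bound. Their method *FedInit* leaves local training untouched. It starts each client on the opposite side of the global model from its previous local model.

Theorems 4 and 5 of [2] bound the divergence by $O(1/T)$ on average, and by $\widetilde O(1/T^2)$ under the PŁ condition. Both use a learning rate that vanishes with $T$, and neither improves as the relaxation grows. They therefore leave open what initialization itself can achieve. To isolate this question, we keep the learning rate fixed and give the clients a common minimizer, so that there is no drift bias to correct.

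Our contributions are as follows.

- We find the worst-case order of $\Delta^T$ for *FedInit* and *FedAvg*. It is $R^2\log^2T/T$.
- We show that a better initialization removes the factor $\log^2T$ and nothing more. The minimax value is $R^2/T$, with constant one, even for randomized rules that see every local model.
- We extend the obstruction to polynomial local intervals and to the optimization error. This separates local gradient descent from proximal steps by a factor of almost $T$.

## 2 Related Work

**Consistency in FL.** The extended version [3] of [2] bounds the divergence under interpolation conditions, and [4] gives a quadratic example in which relaxation helps. We know of no earlier lower bound on $\Delta^T$ over initialization rules.

**Lower bounds and acceleration in FL.** The lower bounds for local SGD in [5, 6, 7] concern that particular algorithm. With exact gradients, algorithm-independent bounds such as [8] cannot exceed order $1/T^2$, which Nesterov's method attains. Outer momentum accelerates local training for identical clients [9], for least squares [10] and for proximal steps [11]. Local updates need not form a gradient field [12], which obstructs these analyses but does not give a lower bound.

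**Borrowed techniques.** Our optimal rule is Halpern's iteration, analyzed with the known potential [13, 14]. Park and Ryu [14] prove its exact optimality for the fixed-point residual of general nonexpansive maps. Our lower bounds concern a different quantity and must use maps generated by gradient descent. Comparison with an earlier iterate, and harmonic weights, come from last-iterate analyses of subgradient methods [15, 16]. Chain instances and random rotations are standard [17, 18]. Semicircular motion in an enlarged space appears in [19], and spiralling convex gradient curves in [20]. Appendix A.3 uses the classical lossless lattice filter, and Appendix A.6 adapts the binary-tree factorization of prefix sums.

## 3 Methodology

### 3.1 Preliminaries

There are $C$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1C\sum_if_i$. Local training is the map $\Phi_i=(I-\eta\nabla f_i)^K$. In round $t=0,1,\dots$, client $i$ starts from $w^t_{i,0}$, and

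$$
w^t_{i,K}=\Phi_i(w^t_{i,0}),\qquad w^{t+1}=\frac1C\sum_iw^t_{i,K},\qquad \Delta^{t+1}=\frac1C\sum_i\|w^t_{i,K}-w^{t+1}\|^2 .
$$

We set $w_{i,K}^{-1}=w^0$, so $\Delta^0=0$.

### 3.2 Stage-wise Initialization Rules

A *rule* chooses each $w^t_{i,0}\in\mathbb R^d$ as a measurable function of $w^0$, a random seed, and the earlier local models of all clients. After $T$ rounds it outputs a point $\hat w$ in the same way. There is no restriction on memory or on the size of the initializations. Two examples are

$$
\textit{FedInit:}\quad w^t_{i,0}=w^t+\beta(w^t-w^{t-1}_{i,K}),\qquad\qquad
\textit{anchored:}\quad w^t_{i,0}=\frac{w^0+t\,w^t}{t+1}.
$$

*FedAvg* is the case $\beta=0$. Schedules for $\beta$, server momentum and adaptive server optimizers are also rules.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1.** Each $f_i$ is convex and $L$-smooth.

**Assumption 2.** The $f_i$ have a common minimizer $w^\star$ with $\|w^0-w^\star\|\le R$. We normalize $f_i(w^\star)=0$.

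**Discussions.** An *instance* is a family of losses satisfying both assumptions. The upper bounds hold for all $C$, $K$, $d$ and $\eta\le1/L$. The lower bounds take $\eta=1/L$, any even $C$, and sufficiently large $d$.

### 4.2 Main Theorems

#### 4.2.1 Divergence Term of FedInit

**Theorem 1.** *Let $0\le\beta<1$. On every instance, FedInit satisfies*

$$
\Delta^T\le\frac{\left(1+\frac12\lceil\log_2T\rceil\right)^2}{(1-\beta)^2(1-\beta^2)}\cdot\frac{R^2}{T}.
$$

*Conversely, for every $T$ there is an instance on which, for all sufficiently large $K$,*

$$
\Delta^T\ge\frac{(1+\ln T)^2}{400}\cdot\frac{R^2}{T}.
$$

No constant $\beta\in[0,1)$ therefore changes the worst-case order. The proofs are in Appendices A.1 and A.3.

#### 4.2.2 Minimax Divergence Term

**Theorem 2.** *On every instance, the anchored rule satisfies $\Delta^T\le R^2/T$ and $f(w^T)\le R^2/(\eta T)$.*

*Conversely, fix $T$ and $\epsilon>0$, and let $K\ge K_0(T,\epsilon)$. For every rule there is an instance on which, with probability at least $1-\epsilon$,*

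$$
\min_{1\le t\le T}\Delta^t\ge(1-\epsilon)\frac{R^2}{T}.
$$

The generalization bound of [2] contains the quantity $\frac1T\sum_t\sqrt{\Delta^t}$. In our setting, no rule can guarantee a value below $R/\sqrt T$ for it. The proofs are in Appendices A.1 and A.5.

#### 4.2.3 Optimization Error and Polynomial Local Intervals

The lower bounds above use very large $K$. A slightly weaker rate needs only polynomial $K$.

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $0<\alpha\le1$ and $K\ge(2T/\alpha)^{c_1/\alpha^2}$. For every rule there is an instance on which, with probability at least $0.99$,*

$$
\min_{1\le t\le T}\Delta^t\ge\frac{c_0\alpha^2R^2}{T^{1+\alpha}}
\qquad\text{and}\qquad
f(\hat w)\ge\frac{c_0\alpha^2LR^2}{T^{1+\alpha}}.
$$

Taking $\alpha=1/\log_2T$ matches both upper bounds of Theorem 2 within a factor $O(\log^2T)$, with $K=e^{O(\log^3T)}$. The bound on $f(\hat w)$ also covers partial participation, since a rule may ignore clients. The proof is in Appendix A.6.

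**Selection of the local solver.** Suppose that $K=1$, or that the losses are quadratic, or that local training is replaced by an exact proximal step. Then $\Phi_i=\operatorname{prox}_{h_i}$ for a closed convex $h_i\ge0$ vanishing at $w^\star$. FISTA applied to $\frac1C\sum_i[\frac12\|y_i-\bar y\|^2+h_i(y_i)]$ is then a rule, as in [11], and [21, Theorem 4.4] gives $\Delta^T\le4R^2/(T+1)^2$. Theorem 3 shows that long local gradient descent on general convex losses forfeits this acceleration.

## 5 Conclusion

For convex clients with a common minimizer, the worst-case divergence of *FedInit* can be improved by a factor of order $\log^2T$, and no initialization improves it further. Faster agreement requires changing the local training itself.

**Limitations.** The lower bounds use $\eta=1/L$, exact gradients and high dimension, and the instances of Theorems 2 and 3 depend on $K$. They do not contradict the small-step results of [2]. The minimax rate for fixed $K\ge2$ is not determined here.

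## Appendix A. Proofs

### A.1 Proofs of the Upper Bounds

Give $(\mathbb R^d)^C$ the norm $\|y\|^2=\frac1C\sum_i\|y_i\|^2$, and identify points of $\mathbb R^d$ with constant tuples. Write $x^t=(w^t_{i,0})_i$ and $y^t=(w^{t-1}_{i,K})_i=w^t+e^t$, so that $\|e^t\|^2=\Delta^t$. Put $\mathcal L(y)=\frac{2\eta K}{C}\sum_if_i(y_i)$.

A gradient step $x\mapsto x^+$ is nonexpansive, does not increase $f_i$, and satisfies $\|x^+-u\|^2+2\eta f_i(x^+)\le\|x-u\|^2+2\eta f_i(u)$. Summing over steps and clients gives, for every tuple $u$,

$$
\|y^{t+1}-u\|^2+\mathcal L(y^{t+1})\le\|x^t-u\|^2+\mathcal L(u). \tag{1}
$$

**FedInit.** Here $x^t=w^t-\beta e^t$. Let the method run forever. Summing (1) with $u=w^\star$ gives

$$
\sum_{t\ge1}\left[(1-\beta^2)\Delta^t+\mathcal L(y^t)\right]\le R^2. \tag{2}
$$

Choose $1\le s\le T$ whose summand is at most $R^2/T$. For every $t$,

$$
\|x^t-y^s\|^2-\|y^t-y^s\|^2=2(1+\beta)\langle e^t,e^s\rangle-(1-\beta^2)\Delta^t\le\tfrac{1+\beta}{1-\beta}\Delta^s .
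$$

So (1) with $u=y^s$ yields $\|y^{s+m}-y^s\|^2\le mR^2/((1-\beta)^2T)$. Nonexpansiveness gives

$$
\|y^{t+m+1}-y^{t+1}\|^2\le\|y^{t+m}-y^t\|^2-(1-\beta^2)\|e^{t+m}-e^t\|^2 .
$$

Therefore $\sum_{t\ge s}\|e^{t+m}-e^t\|^2\le mB^2$, where $B^2=R^2/((1-\beta)^2(1-\beta^2)T)$.

Let $\bar e_m$ be the mean of $e^T,\dots,e^{T+m-1}$. Cauchy–Schwarz gives $\|\bar e_{2m}-\bar e_m\|\le B/2$, and (2) gives $\|\bar e_m\|\le B$ for $m\ge T$. Summing over $m=1,2,4,\dots$ proves $\|e^T\|\le(1+\frac12\lceil\log_2T\rceil)B$. ∎

**Anchored rule.** Put $r_t=x^t-w^{t+1}$ and $u_t=x^t-w^0$. Then $(t+2)u_{t+1}=(t+1)(u_t-r_t)$. Since $\frac1C\sum_i\Phi_i$ is nonexpansive,

$$
\langle r_{t+1}-r_t,\,u_{t+1}-u_t\rangle\ge\tfrac12\|r_{t+1}-r_t\|^2 .
$$

Multiplied by $(t+1)(t+2)$, this says that $V_t=\frac{t(t+1)}2\|r_t\|^2+(t+1)\langle r_t,u_t\rangle$ is nonincreasing. Hence $V_t\le V_0=0$, and (1) with $u=w^\star$ gives

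$$
\Delta^{t+1}+\mathcal L(y^{t+1})\le2\langle r_t,x^t-w^\star\rangle-\|r_t\|^2\le2R\|r_t\|-(t+1)\|r_t\|^2\le\frac{R^2}{t+1}.
$$

Finally, smoothness gives $f_i(w)\le2f_i(y)+L\|w-y\|^2$, so $f(w^T)\le(\Delta^T+\mathcal L(y^T))/\eta$. ∎

### A.2 Important Lemmas

From now on $L=\eta=1$ and $w^0=0$; rescaling gives the general case. For closed convex $H$, the Moreau envelope $\min_y\{H(y)+\frac12\|x-y\|^2\}$ is convex and $1$-smooth. It has the same minimizers as $H$, and its gradient step is $\operatorname{prox}_H$. So it suffices to design proximal iterations.

We say that $F$ *carries $x$ to $x'$ inside $Z$, with accuracy $\delta$ and in time $\tau$*, if some $C^1$ curve in $Z$ satisfies $-\dot X\in\partial F(X)$, has duration at most $\tau$, and has endpoints within $\delta$ of $x$ and $x'$. Duration zero is allowed. A vector $q$ is an *inward normal* of a convex set $A$ at $P\in A$ if $\langle q,a-P\rangle\ge0$ for all $a\in A$.

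**Lemma 1 (Oblique reflection).** *Let $A\subset\mathbb R^N$ be nonempty, closed and convex, and let $\mathcal Q$ be the set of all its inward normals. Let $S$ be skew-symmetric and $\Lambda\ge\max\{2,\|S\|^2\}$. Put*

$$
[q',q]=\langle q',(I-S^2)q\rangle,\qquad |q|=[q,q]^{1/2},\qquad W=I-S+(I-S^2)/\Lambda .
$$

*Assume that*

$$
[q',e^{uS}q]\ge\tfrac45|q'||q|\qquad\text{for all }q,q'\in\mathcal Q,\ u\in\mathbb R. \tag{3}
$$

*Then each $x$ can be written as $x=P-Wq$, with $q$ an inward normal at $P\in A$. Moreover, for every $\epsilon\in(0,1)$ there is a convex $1$-Lipschitz $F\ge0$ on $\mathbb R^N\times\mathbb R^N$, vanishing on $A\times\{0\}$, that carries every $(x,0)$ to $(x+2q,0)$ with accuracy $2\epsilon|q|$ and in time $2\epsilon^{-2\Lambda-1}|q|$. The first component of the curve stays on the segment from $x$ to $x+2q$, and the second has norm at most $\|q\|$.*

**Proof.** The matrix $W^{-1}$ has positive definite symmetric part. So the variational inequality $\langle W^{-1}(P-x),a-P\rangle\ge0$ for all $a\in A$ has a solution $P\in A$. This gives the decomposition. The case $q=0$ is trivial, so assume $q\ne0$.

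Let $\sigma_0=\ln(1/\epsilon)$ and define

$$
X(\sigma)=\big(x+(1+\tanh\sigma)q,\ \operatorname{sech}\sigma\,e^{\sigma S}q\big),\qquad
v(\sigma,q)=\big(q,\ (\cosh\sigma\,S-\sinh\sigma)e^{\sigma S}q\big).
$$

Then $X'(\sigma)=\operatorname{sech}^2\sigma\,v(\sigma,q)$ and $\|v(\sigma,q)\|=\cosh\sigma\,|q|$. Set

$$
F(Y)=\epsilon^{\Lambda+1}\sup_{|\sigma'|\le\sigma_0,\ q'\in\mathcal Q,\ |q'|\le1}e^{-\Lambda\sigma'}\Big(\inf_{a\in A}\langle q',a\rangle-\langle v(\sigma',q'),Y\rangle\Big).
$$

This function is convex, nonnegative and $1$-Lipschitz, and it vanishes on $A\times\{0\}$.

We claim that for $|\sigma|\le\sigma_0$ the supremum at $X(\sigma)$ is attained by $(\sigma,q/|q|)$. For $\sigma'=\sigma+u$, the bracket is at most

$$
\begin{aligned}
J(u)&=\langle q',P\rangle-\langle v(\sigma',q'),X(\sigma)\rangle\\
&=\Big\langle q',\Big[W-I-\tanh\sigma+\operatorname{sech}\sigma\,(\sinh\sigma'+\cosh\sigma'\,S)e^{-uS}\Big]q\Big\rangle ,
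\end{aligned}
$$

with equality for $q'=q/|q|$. With $\chi(u)=[q',e^{-uS}q]$, direct computation gives

$$
J(0)=\chi(0)/\Lambda,\qquad J'(u)=\frac{\cosh(\sigma+u)}{\cosh\sigma}\,\chi(u).
$$

The claim follows once we show $\Lambda J(u)\le e^{\Lambda u}|q'||q|$. By homogeneity take $|q|=|q'|=1$. Then $\frac45\le\chi\le1$, because $e^{uS}$ preserves $|\cdot|$.

For $u\ge0$ we have $J'(u)\le e^u\le e^{\Lambda u}$, and integration gives the bound. For negative arguments it suffices to integrate the inequality

$$
J'(-u)\ge e^{-u}\chi(-u)\ge e^{-\Lambda u}-2(1-\chi(0))\,\mathbf 1\{u\le\tfrac1{2\Lambda}\}\qquad(u\ge0),
$$

whose last step we now verify. If $u>1/(2\Lambda)$, then $e^{-(\Lambda-1)u}\le e^{-1/4}<\frac45$. If $u\le1/(2\Lambda)$, then $e^{-(\Lambda-1)u}\le1-u/2$, while

$$
1-\chi(-u)=\tfrac12|q'-e^{uS}q|^2\le|q'-q|^2+\|S\|^2u^2\le2(1-\chi(0))+u/2 .
$$

This proves the claim.

It follows that $-\epsilon^{\Lambda+1}e^{-\Lambda\sigma}v(\sigma,q)/|q|\in\partial F(X(\sigma))$. After a change of time, $X$ is thus a gradient curve of duration

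$$
\epsilon^{-\Lambda-1}|q|\int_{-\sigma_0}^{\sigma_0}e^{\Lambda\sigma}\operatorname{sech}^2\sigma\,d\sigma\le2\epsilon^{-2\Lambda-1}|q|.
$$

Each endpoint has squared error $2(1-\tanh\sigma_0)\|q\|^2\le4\epsilon^2|q|^2$. ∎

**Lemma 2 (Running curves in sequence).** *Let $\mathcal A$ be closed and convex. Let $H_0\ge0$ be closed convex, and let $F_1,\dots,F_m\ge0$ be convex and $1$-Lipschitz. Assume that all of them vanish on $\mathcal A$ and that $F_m=\operatorname{dist}(\cdot,\mathcal A)$. For $\tau\ge1$ and $0<\delta\le1/(5m)$, put*

$$
\kappa=\frac{\delta^2}{8\tau},\qquad H=H_0+\sum_{j=1}^m\kappa^jF_j .
$$

*Let $G$ be convex and $\gamma$-Lipschitz with $\gamma\le\kappa^{m+1}$, and let $x_{k+1}=\operatorname{prox}_{H+G}(x_k)$. Suppose there are points $x^{(0)},\dots,x^{(m)}$ such that*

1. *$\|\operatorname{prox}_{H_0}^2(x_0)-x^{(0)}\|\le\delta$;*
2. *$x^{(m)}\in\mathcal A$, and each $F_j$ carries $x^{(j-1)}$ to $x^{(j)}$ inside $\{H_0=F_1=\dots=F_{j-1}=0\}$, with accuracy $\delta$ and in time $\tau$.*

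*Then for all $k\ge\kappa^{-m-1}$ we have $x_k\in\mathcal A$ and $\|x_k-x^{(m)}\|\le5m\delta+k\gamma$.*

**Proof.** Proximal maps are nonexpansive, and adding a convex $\ell$-Lipschitz term moves a proximal point by at most $\ell$. Let $H_j=H_0+\sum_{l\le j}\kappa^lF_l$. The remaining terms of $H+G$ are $2\kappa^{j+1}$-Lipschitz. In particular $\|x_2-x^{(0)}\|\le2\delta$.

Slow the $j$-th curve by the factor $\kappa^j$. It becomes a gradient curve $X$ of $H_j$, because it consists of minimizers of $H_{j-1}$. Let $y_k$ be the proximal iterates of $H_j$ started at $X(0)$. Convexity, and the decrease of $H_j$ along $X$, give

$$
\begin{aligned}
\|X(k+1)-y_{k+1}\|^2-\|X(k)-y_{k+1}\|^2&\le2H_j(y_{k+1})-2H_j(X(k+1)),\\
\|X(k)-y_{k+1}\|^2-\|X(k)-y_k\|^2&\le2H_j(X(k))-2H_j(y_{k+1}).
\end{aligned}
$$

Adding and telescoping yields $\|X(k)-y_k\|^2\le2\kappa^j\tau$.

Stage $j$ lasts at most $\tau\kappa^{-j}$ steps. Its two endpoints, the discretization, the remaining terms and the rounding of its duration add at most $2\delta+\sqrt{2\kappa\tau}+2\kappa\tau+\kappa\le3\delta$ to the error. So within $2+2\tau\kappa^{-m}$ steps, the iterate is at distance at most $5m\delta\le1$ from $x^{(m)}$. This point minimizes $H$, so the distance then grows by at most $\gamma$ per step.

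Finally, suppose $y=\operatorname{prox}_H(u)\notin\mathcal A$. Then $\langle u-y,y-a\rangle\ge H(y)\ge\kappa^m\operatorname{dist}(y,\mathcal A)$ for all $a\in\mathcal A$. This gives $\|u-y\|\ge\kappa^m$, and expanding $\|u-a\|^2$ then gives $\operatorname{dist}(u,\mathcal A)\ge\kappa^m+\operatorname{dist}(y,\mathcal A)$. Hence

$$
\operatorname{dist}(x_{k+1},\mathcal A)\le\big(\operatorname{dist}(x_k,\mathcal A)-\kappa^m/2\big)_+ .
$$

After $\lceil2\kappa^{-m}\rceil$ further steps the iterates lie in $\mathcal A$ and stay there. The total number of steps is at most $\kappa^{-m-1}$. ∎

**Folds.** For a half-space $\{\langle a,x\rangle\ge b\}$ and $S=0$, Lemma 1 realizes the *$\Lambda$-fold*

$$
x\mapsto x+\frac{2\Lambda}{\Lambda+1}\,\frac{(b-\langle a,x\rangle)_+}{\|a\|^2}\,a .
$$

Its image lies in the half-space. As $\Lambda\to\infty$ it tends to the *fold*, which reflects infeasible points and fixes the others.

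Suppose $n$ half-spaces have normals with pairwise nonnegative inner products. Then moving along a later normal preserves each earlier half-space. Give each $\Lambda$-fold its own auxiliary variables. Their composition then satisfies condition 2 of Lemma 2 with $m=n+1$ and a trivial last curve, provided the curves stay in $\{H_0=0\}$ and the final point lies in $\mathcal A$.

### A.3 Proof of the Lower Bound in Theorem 1

**Construction.** Use coordinates $(s,z_1,\dots,z_T)$ with basis $e_0,\dots,e_T$. Let $T_0=\lceil T/2\rceil$. Put $\mu_i=0$ for $i\le T_0$, and $\mu_i=\frac1{4(T+1-i)}$ for $T_0<i\le T$. Put

$$
\nu_i=\sqrt{1-\mu_i^2},\qquad \lambda_i=\frac{1+\mu_i}{\nu_i},\qquad \Pi_i=\nu_1\cdots\nu_i .
$$

Starting from $g_0=e_0$, define

$$
g_i=\nu_ig_{i-1}-\mu_ie_i,\qquad e_i'=\mu_ig_{i-1}+\nu_ie_i,\qquad a_i=g_{i-1}+e_i'=\lambda_i(e_i+g_i).
$$

For $i<j$ we have $\langle a_i,a_j\rangle=(1+\mu_j)\nu_i\cdots\nu_{j-1}\ge0$. We first analyze ideal clients. Odd clients apply the folds of the half-spaces $\{\langle a_i,x-e_0\rangle\ge0\}$ in the order $i=1,\dots,T$. Even clients apply the mirror image of this map under $s\mapsto-s$.

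For an input $(s,z)$, put $z_0=1-s$ and $p_i=(1+\mu_i)z_{i-1}-\nu_iz_i$. The linear reflection along $a_i$ sends $-g_{i-1}$ to $e'_i$ and $e_i$ to $-g_i$. After $i-1$ reflections, the point is therefore

$$
e_0+\sum_{j<i}z_{j-1}e_j'-z_{i-1}g_{i-1}+\sum_{j\ge i}z_je_j ,
$$

and it violates constraint $i$ by $p_i$. If all $p_i\ge0$, every fold acts as a reflection. If also $z_T=0$, the output is

$$
s^+=1+r_0,\qquad z_i^+=\nu_iz_{i-1}-\mu_ir_i,\qquad\text{where } r_T=0,\quad r_{i-1}=\mu_iz_{i-1}+\nu_ir_i. \tag{4}
$$

Reflection $i$ raises $s$ by $\Pi_{i-1}p_i$, so

$$
r_0+z_0=\sum_i\Pi_{i-1}p_i. \tag{5}
$$

The point with $s=0$ and $z_i^\star=\lambda_1\cdots\lambda_i$ has all $p_i=0$, so it is feasible for both kinds of client. Since $\ln\lambda_i\le\frac43\mu_i$, we have $z_i^\star\le(eT/(T+1-i))^{1/3}$. Hence $\|z^\star\|^2\le6T$.

**The FedInit trajectory.** By symmetry, the local models after $t$ rounds are $(\pm s_t,z^t)$, and $\Delta^t=s_t^2$. The next input of an odd client has $z_0^t=1+\beta s_t$. We prove by induction on $t\le T-1$ that

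$$
z_i^t=0\ \ (i>t),\qquad z_i^t\ge\tfrac34\ \ (0\le i\le t),\qquad p^t\ge0,\qquad s_{t+1}\ge s_t .
$$

These hold at $t=0$, and (4) propagates the first.

For the second, follow the diagonal $z_i^{i+m}$ as $i$ grows. It starts at $z_0^m\ge1$, is constant for $i\le T_0$, and is nonincreasing afterwards. We have $s_t\le1$ for $t\le T_0$, so all entries with index at least $T_0$ are at most $2$. By (4), step $i$ lowers the diagonal by at most $2\mu_i\sum_{j=i}^{i+m}\mu_j$. Substitute $k=T+1-i$ and $l=T+1-j$. The total loss is at most

$$
\frac18\sum_{l\ge1}\ \sum_{k=\max(l,m+1)}^{l+m}\frac1{kl}\le\frac18\Big(\sum_{l\le m+1}\frac1{m+1}+\sum_{l>m+1}\frac{m+1}{l^2}\Big)\le\frac14 .
$$

For the third, $p_1^{t+1}=z_0^{t+1}-z_0^t=\beta(s_{t+1}-s_t)\ge0$. For $i\ge2$, use (4) and its consequence $\nu_iz_i^+=z_{i-1}-\mu_ir_{i-1}$ to get

$$
p_i^{t+1}=\frac{p_{i-1}^t}{\nu_{i-1}}+(\mu_i-\mu_{i-1}-\mu_i\mu_{i-1})(\lambda_{i-1}z^t_{i-2}+r^t_{i-1})\ge\frac{p_{i-1}^t}{\nu_{i-1}} .
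$$

For the fourth, insert these relations in (5), noting that $p_T^t=0$ for $t\le T-2$. This gives $r_0^{t+1}\ge r_0^t$, which completes the induction.

Since $\Pi_T\ge1-\sum_i\mu_i^2\ge\frac78$,

$$
s_T=1+\sum_i\mu_i\Pi_{i-1}z_{i-1}^{T-1}\ge1+\frac18\sum_{k=1}^{T-T_0}\frac1k\ge\frac{1+\ln T}8 .
$$

With $R^2=6T$, the ideal clients have $\Delta^T\ge R^2(1+\ln T)^2/(384T)$.

**Actual clients.** Apply Lemma 2 to the $\Lambda$-folds, with $H_0=G=0$ and $\mathcal A$ the intersection of the half-spaces with all auxiliary variables zero. For large $\Lambda$, small $\delta$ and all large $K$, the resulting local map is arbitrarily close to the ideal one at the $T$ ideal inputs. A FedInit round is nonexpansive in the norm of A.1, so these errors at most add. This proves the bound with $400$ in place of $384$. ∎

### A.4 Instances That Resist Every Rule

Fix $n>2T$, numbers $2\ge b_1>\dots>b_n=1$ and $c_j>0$, and $\theta\in\{0,\frac14\}$. Points have the form $x=(s,z,h,o)$. Here $z\in\mathbb R^n$, $h$ collects the auxiliary variables, and $o$ collects arbitrarily many spare coordinates. We abbreviate $(s,z,0,0)$ to $(s,z)$. Define

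$$
\psi_\theta(z)=\max_j(b_j-c_jz_j)+\frac\theta n\sum_j(c_j|z_j|-b_j),\qquad \phi(z)=\frac\theta{4n}\sum_j(1-c_jz_j)_+ ,
$$

$$
\mathcal B=\{(s,z):0\le s\le9,\ 0\le c_jz_j\le4\ \ \forall j\},\qquad \mathcal A=\{(s,z)\in\mathcal B:s\ge\psi_\theta(z)\}.
$$

With $M=10+\max_{\mathcal B}\|(s,z)\|$ and $\iota$ denoting a convex indicator, let

$$
H_0(x)=\iota_{\mathcal B}(s,z)+(\phi(z)-s)_++\iota_{\|x\|\le M}+M\|o\|.
$$

On $\mathcal B$ we have $\phi\le\frac1{16}$ and $\phi\le(\psi_\theta)_+$, so $H_0$ vanishes on $\mathcal A$. The set $\mathcal A$ contains $x^\star=(0,(b_j/c_j)_j)$.

Let $c_+=\max(1,\max_jc_j)$ and $c_-=\min(1,\min_jc_j)$. For a number of stages $m$, put

$$
\rho=\frac{\min_j(b_j-b_{j+1})}{2c_+},\qquad \vartheta=\frac{c_-}{8nc_+},\qquad \delta=\frac{\rho\vartheta}{25m}.
$$

Let $E_t$ be the span of the coordinates $s,z_1,\dots,z_{2t}$.

- A point is *$t$-blind* if $\|((z_j)_{j>2t},h)\|\le\frac\delta{2M}\|o\|$.
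- A point $(s,z)$ with $H_0=0$ is *$t$-fresh* in either of two cases: (a) $z_j=0$ for all $j>2t$; or (b) $\theta=\frac14$, $s\le\frac1{16}$, and $z_j\le\frac{c_j}{6n}$ for all $j>2t$.

**Lemma 3 (Two coordinates per round).** *Let $F_1,\dots,F_m$ be as in Lemma 2, with $F_1,\dots,F_{m-1}$ independent of $o$. Suppose that for every $t<T$ and every $t$-fresh $x^{(0)}$, condition 2 holds with $z_j(x^{(m)})=0$ for all $j>2t+1$. Let $k_0=\lceil\kappa^{-m-1}\rceil$ and $K\ge4k_0/\vartheta$, and put*

$$
\gamma=\frac\rho{2K},\qquad G=\frac\gamma{2c_+}(\psi_{1/4})_+ .
$$

*Then the Moreau envelope $f_\circ$ of $H+G$ is minimized at $x^\star$, and its $K$-step map $\Phi$ sends every $t$-blind point, $t<T$, into $\mathcal A\cap E_{t+1}$.*

**Proof.** Both $H$ and $G$ are nonnegative and vanish at $x^\star$.

*The first two steps.* The optimality conditions for $\operatorname{prox}_{H_0}$ read

$$
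s^+=\operatorname{clip}\big(\omega(s+\lambda)\big),\quad z_j^+=\operatorname{clip}\big(\omega(z_j+\lambda\xi_j)\big),\quad h^+=\omega h,\quad\|o^+\|=\omega(\|o\|-M)_+ .
$$

Clipping is to $\mathcal B$, and $0\le\xi_j\le\theta c_j/(4n)$. The factor $\omega\in(0,1]$ equals $1$ unless the ball constraint is active. The multiplier $\lambda\in[0,1]$ equals $0$ if $s^+>\phi(z^+)$, and equals $1$ if $s^+<\phi(z^+)$.

In the first step $\omega\|o\|\le2M$, so blindness gives $\omega\|((z_j)_{j>2t},h)\|\le\delta$. The second step sets $o=0$, and hence has $\omega=1$. It ends with $s\ge\phi(z)$, since $\lambda=1$ would give $s\ge1$.

If $\theta=0$, or if the final $s$ exceeds $\frac1{16}$, then $\lambda\xi_j=0$ in both steps. Setting $h$ and $(z_j)_{j>2t}$ to zero gives a fresh point of type (a). Otherwise $z_j\le\delta+c_j/(8n)\le c_j/(6n)$ for $j>2t$, and setting $h=0$ gives one of type (b). So condition 1 of Lemma 2 holds.

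*Exact zeros.* By Lemma 2, for $k_0\le k\le K$ the iterate $x_k$ lies in $\mathcal A$, within $\rho$ of $x^{(m)}$. Let $l=2t+2$ and $j>l$. At $x_k$ we have $b_l-c_lz_l>b_j$. So index $j$ does not attain the maximum in $\psi_\theta$, even if $z_j$ is lowered to zero, and lowering it keeps the point in $\mathcal A$. Also $\psi_{1/4}>0$ at $x_k$.

Suppose $z_j(x_k)>0$. Every element of $\partial H(x_k)$ is an outward normal of $\mathcal A$, so its $z_j$-component is nonnegative. Every element of $\partial G(x_k)$ has $z_j$-component at least $\gamma\vartheta$. Hence $z_j(x_{k-1})\ge z_j(x_k)+\gamma\vartheta$.

If $z_j(x_K)>0$, iterating backwards gives $z_j(x_{k_0})\ge(K-k_0)\gamma\vartheta\ge\frac38\rho\vartheta$. But Lemma 2 gives $z_j(x_{k_0})\le(\frac15+\frac18)\rho\vartheta$, a contradiction. ∎

**Lemma 4 (Random rotation).** *Let each client's loss be $f_\circ$, its mirror image under $s\mapsto-s$, or $s^2/2$, composed with $U^\top$ for a uniformly random orthogonal $U$. With probability tending to $1$ as $d\to\infty$, uniformly over rules, $U^\top w^t_{i,0}$ is $t$-blind for all $i$ and $t<T$, and $U^\top\hat w$ is $T$-blind.*

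**Proof.** Fix the seed, and treat $\hat w$ as a query in round $T$. Modify the interaction by projecting the round-$t$ answers of the first two kinds of client onto $UE_{t+1}$. By Lemma 3, the two interactions agree while the queries are blind. So it suffices to study the modified one.

Before round $t$, reveal the columns of $U$ belonging to $E_t$. After each query $w$, reveal the $(s,z,h)$-coordinates of $U^\top w$. The losses depend on $o$ only through $\|o\|$, so the information revealed before a round determines all earlier modified answers.

Let $V$ be the span of the revealed columns and past queries, and let $\Pi_V$ project onto it. The dimension of $V$ is bounded independently of $d$. Rotations fixing $V$ pointwise preserve the revealed information, and hence the conditional law of $U$. We claim that $\Pi_Vu\to0$ in probability for every unrevealed $(z,h)$-column $u$. There are two ways in which $V$ grows.

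- A query adds a unit direction $v\perp V$. By invariance, $\mathbb E\langle u,v\rangle^2\le1/(d-\dim V)$.
- A newly revealed column $u'$ adds the unit direction $v$ of $u'-\Pi_Vu'$. Since $u\perp u'$, we have $|\langle u,v\rangle|\le\|\Pi_Vu\|$ whenever $\|\Pi_Vu'\|\le\frac12$.

The claim follows by induction over boundedly many steps. For a round-$t$ query $w$, the component of $w$ orthogonal to $UE_t$ lies in $V$. Its unrevealed $(z,h)$-coordinates are therefore a vanishing fraction of its norm, and the rest is $o$. Since $\delta$ and $M$ do not depend on $d$, this gives blindness. ∎

By averaging, for each rule some fixed $U$ achieves the same probability over the seed.

### A.5 Proof of the Lower Bound in Theorem 2

Take $\theta=0$, $n=2T+1$, $\Lambda\ge2n$ and $b_j=(1+1/\Lambda)^{n-j}$. Let $c_j=1$ for odd $j<n$, and $c_j=\Lambda$ otherwise. Use the $\Lambda$-folds of the half-spaces $\{s+c_jz_j\ge b_j\}$ in increasing order. Their normals have positive inner products.

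An active fold increases $s$ and $z_j$, has $\|q\|\le2$, and ends with $s+c_jz_j\le2b_j\le4$. So the curves stay in $\{H_0=0\}$, and the final point lies in $\mathcal A$.

Start from a $t$-fresh point and let $l=2t+1$. Before fold $l$ we have $z_l=0$ and $s\ge0$. Since $c_l=1$, after this fold

$$
s\ge\frac{\Lambda}{\Lambda+1}\,b_l=b_{l+1}.
$$

All later folds are inactive, so Lemma 3 applies.

Give odd clients $f_\circ$ and even clients its mirror image. On the event of Lemma 4, every local model has $z_n=0$. Odd clients thus have $s\ge b_n=1$, and even clients have $s\le-1$. Hence $\Delta^t\ge1$ for $1\le t\le T$. Finally, $\|x^\star\|^2=\sum_jb_j^2/c_j^2\to T$ as $\Lambda\to\infty$. Rescaling finishes the proof. ∎

### A.6 Proof of Theorem 3

We replace the $n$ folds by one oblique reflection, so that $m=2$.

**Construction.** Take $\theta=\frac14$, a power of two $n\in[4T,8T)$, and $b_j=2-j/n$. Put

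$$
r=2^\alpha,\qquad \Omega=\frac2{1-1/r}\in\Big[4,\frac4\alpha\Big],\qquad \Lambda=1+\Omega^2,\qquad c_j=c=\frac{n^{-\alpha/2}}{4\sqrt\Lambda}.
$$

Attach a plane $\mathbb R^2$ to each node of the complete binary tree with leaves $1,\dots,n$, and write $y$ for all these coordinates. The first coordinate at leaf $j$ is $z_j$, with unit vector $e_j$. The other tree coordinates are part of $h$.

Define a vector $a_j$ with component $(c,0)$ at leaf $j$. At the ancestor of height $k\ge1$, its component is $c\sqrt{r^k-r^{k-1}}$ times $(1,0)$ if $j$ lies in the left subtree, and times $(0,1)$ otherwise. All other components vanish. Then $\|a_j\|^2=c^2n^\alpha=1/(16\Lambda)$.

Let $S$ vanish on $s$ and act on each plane by $(\xi_1,\xi_2)\mapsto\Omega(\xi_2,-\xi_1)$. Then $W$ equals $1+1/\Lambda$ on $s$ and $2I-S$ on $y$. Put $\Gamma_{ji}=\langle a_j,(2I-S)a_i\rangle$. If the lowest common ancestor of $i\ne j$ has height $k$, then

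$$
\Gamma_{ji}=2c^2(n^\alpha-r^k)+2c^2r^k\operatorname{sign}(j-i).
$$

Consequently,

$$
\Gamma_{ji}=2c^2n^\alpha\ \text{ for }j\ge i,\qquad \Gamma_{ji}\le2c^2n^\alpha\ \text{ for all }i,j. \tag{6}
$$

Let $A=\{s\ge\Psi(y)\}$, where

$$
\Psi(y)=\max_j\big(b_j-\langle a_j,y\rangle\big)+\frac1{4n}\sum_j(c|z_j|-b_j).
$$

This function extends $\psi_{1/4}$ and has Lipschitz constant at most $1/(3\sqrt\Lambda)\le\frac1{12}$. So each inward normal $q=(\pi,q_y)$ of $A$ has $\sqrt\Lambda\|q_y\|\le\pi/3$. It follows that $[q',e^{uS}q]\ge\frac89\pi\pi'$ and $|q|^2\le\frac{10}9\pi^2$, which gives (3). Let $F_1$ come from Lemma 1, and let $F_2=\operatorname{dist}(\cdot,\mathcal A)$.

**Reflecting a fresh point.** Let $x=(s,y)$ be $t$-fresh and put $l=2t+1$. Write $P=x+Wq=(s',y')$. Then

$$
q_y=\sum_jp_ja_j-\frac{c\pi}{4n}\sum_ju_je_j,\qquad z_j'=z_j+2cp_j-\frac{c\pi}{2n}u_j . \tag{7}
$$

Here $u_j\in\partial|\cdot|(z_j')$, and $p\ge0$ sums to $\pi$. The vector $p$ is supported on the maximizers of

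$$
D_j=b_j-\langle a_j,y'\rangle=b_j-cz_j-(\Gamma p)_j+\frac{c^2\pi}{2n}u_j .
$$

The vector $z'$ is also the $z$-part of $x+2q$.

*Size of $\pi$.* We have $\|y'-y\|\le2\pi/3$, so $|\Psi(y')-\Psi(y)|\le\pi/18$. The point $P$ lies in $A$, and on its boundary if $\pi>0$. Therefore

$$
\Psi(y)-s\le\tfrac98\pi,\qquad\text{and}\qquad \Psi(y)-s\ge\tfrac{17}{18}\pi\ \text{ if }\pi>0. \tag{8}
$$

Since $\Psi\le\frac{11}4$ on $\mathcal B$, we get $\pi\le3$ and $s+2\pi\le9$. In case (b), $\Psi(y)-s\ge1-cz_n-\frac12-\frac1{16}\ge\frac38$, so $\pi\ge\frac13$.

*No coordinate beyond $l$ survives.* Suppose the largest $j$ with $p_j>0$ exceeds $l$. By (6), $(\Gamma p)_j\ge(\Gamma p)_l$. Then $D_j\ge D_l$ gives

$$
\frac1n\le b_l-b_j\le cz_l+\frac{c^2\pi}n\le\frac{4c^2}n,
$$

which is false because $c\le\frac1{16}$. So $p_j=0$ for $j>l$.

By (7), no $z'_j$ is negative, since that would force $u_j=-1$. For $j>l$, a positive $z_j'$ would force $u_j=1$, and then $z_j'=z_j-c\pi/(2n)\le0$ in both cases (a) and (b). Hence $z_j'=0$ for $j>l$.

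*The box is preserved.* If $p_j=0$, then $z_j'\le z_j$. If $p_j>0$, then $D_j\ge D_n$ and $|\langle a_i,y'-y\rangle|\le\frac18$ for all $i$ give $cz_j\le2$. So $cz_j'\le2+6c^2\le4$.

*Feasibility.* Put $x^{(1)}=x+2q$ and $x^{(2)}=(s+2\pi,z')$. Their tree parts are within $2\|q_y\|\le2\pi/3$ of $y$, so by (8) both lie in $A$. Thus $x^{(2)}\in\mathcal A$, and it is the point of $\mathcal A$ nearest to $x^{(1)}$. The function $F_2$ carries $x^{(1)}$ to $x^{(2)}$ along a segment of length at most $2$, on which $F_1=0$.

Along both curves, the $(s,z)$-part lies between $x$ and $x^{(2)}$, and $\|h\|\le6$. So $H_0=0$ on them, and Lemma 3 applies.

**The local interval.** Since $|q|\le4$, Lemma 1 with $\epsilon=\delta/8$ allows $\tau=8(8/\delta)^{2\Lambda+1}$. Both $1/\delta$ and $1/\vartheta$ are polynomial in $T/\alpha$, and $\Lambda\le17/\alpha^2$. So Lemma 3 needs only $K\ge(2T/\alpha)^{c_1/\alpha^2}$.

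**The errors.** Give odd clients $f_\circ$ and even clients $s^2/2$, and work on the event of Lemma 4. Odd local models lie in $\mathcal A$ and have $z_n=0$, so $s\ge\frac12$. Even local models have $s=0$. Hence $\Delta^t\ge\frac1{16}$ for $1\le t\le T$.

Now consider $\hat w$. If $\|o\|>M+1$, the ball constraint gives $f_\circ\ge\frac12$. Otherwise blindness gives $cz_j\le\frac12$ for all $j>2T$. These are at least half of the indices, so $\phi(z)\ge2^{-6}$. There are two cases.

- If $s\ge2^{-7}$, then $s^2/2\ge2^{-15}$.
- Otherwise the $2$-Lipschitz function $(\phi-s)_+$ is at least $2^{-7}$. Its envelope, and hence $f_\circ$, is at least $2^{-17}$.

In all cases $f(\hat w)\ge2^{-18}$. Finally, $\|x^\star\|^2\le4n/c^2=64\Lambda n^{1+\alpha}=O(T^{1+\alpha}/\alpha^2)$. Rescaling to the given $L$ and $R$ proves the theorem. ∎
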